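# A short proof of the representation theorem for the B-derivative of an event-selected flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Council, Revzen, and Burden that represents the Bouligand (or B-)derivative of the flow of an event-selected $C^r$ vector field, $r\ge1$, along a trajectory that meets one point of discontinuity. Any finite number of event surfaces may pass through that point. We prove the theorem by two elementary arguments: a rescaling shows that a piecewise-constant system gives the derivative, and one linear identity locates the cones on which the derivative is linear. The only analytic tools are smooth dependence for classical differential equations and the Arzelà–Ascoli theorem. B-differentiability is obtained as part of the conclusion, and the surface normals need not be linearly independent.

**Key words.** discontinuous vector field, simultaneous events, Bouligand derivative, saltation matrix

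**AMS subject classifications.** 34A36, 49J52

## 1. Introduction

Linearizing a flow about a trajectory is the usual first step in studying its stability or sensitivity. When the trajectory crosses one surface of discontinuity transversally, the linearization acquires an extra factor, the saltation matrix [1]. When it crosses $n$ surfaces at once, nearby trajectories may cross them in as many as $n!$ orders, each with its own matrix.

For *event-selected* $C^r$ ($EC^r$) vector fields, whose trajectories cross each surface transversally and in a fixed direction, these matrices fit together into a continuous piecewise-linear map. Council, Revzen, and Burden [3, Thm. 5.3] represented this map along a trajectory that meets a single point of discontinuity. Their theorem expresses it through a piecewise-constant *sampled system*, and uses $2^n$ explicit points to describe the cone on which each matrix applies.

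We give a simpler proof of that theorem, in two parts:

(i) an identity shows that the barycentric coordinates of a point are the times its sampled trajectory spends between events, which determines the cones;

(ii) perturbed trajectories, magnified in space and time about the discontinuity, converge to a sampled trajectory, which determines the derivative.

Part (ii) never asks in which order a perturbed trajectory meets the surfaces, so ties and cone boundaries need no separate treatment. Section 2 describes the derivative informally and Section 3 gives an example. Section 4 collects definitions, Section 5 contains the proof, and Section 6 deduces the correctness of the algorithm of [3].

The case of two surfaces is treated in [9, 4]. For arbitrary $n$, Burden, Sastry, Koditschek, and Revzen [2] proved that the flow is piecewise-$C^r$, and obtained piecewise-$C^r$ impact times from a nonsmooth implicit function theorem. They also computed the derivatives of the flow's smooth pieces and introduced the sampled system as a first-order approximation. The proof in [3] builds on these results, together with triangulated maps [8] and the structure theory of piecewise-affine functions [11]. The present proof invokes none of them.

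Both of our ingredients have antecedents. Revzen and Burden [10] described the cones by ordering impact times, and computed barycentric coordinates from the gaps between those times after conjugating the flow by its time-to-impact map. The combinatorics is that of Freudenthal's triangulation of the cube [6]. Our identity works directly in state space and needs no conjugacy. Rescaling to a homogeneous limit is a standard device for discontinuous and hybrid systems [5, 7], and the calculation at a single crossing is the classical one [1].

## 2. Algorithm

Place the point of discontinuity at the origin. Replace the $j$-th surface by its tangent plane $\eta_jz=0$, and replace the vector field in the region with sign vector $b\in\{-1,+1\}^n$ by its limit $\Gamma_b$ at the origin. Write $\Gamma_-$ and $\Gamma_+$ for the limits before and after all the events.

A trajectory of this system that arrives along the line $u\mapsto v+u\Gamma_-$ leaves along a line $u\mapsto B(v)+u\Gamma_+$. We will prove that $B$ is the jump that a tangent vector undergoes at the discontinuity. The algorithm of [3] evaluates $B(v)$ as follows.

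1. Set $z=v$, $u=0$, and $b=(-1,\dots,-1)$.
2. Repeat $n$ times: among the $j$ with $b_j=-1$, choose one minimizing $\mu=-\eta_jz/(\eta_j\Gamma_b)$; replace $(z,u)$ by $(z+\mu\Gamma_b,\,u+\mu)$; then set $b_j=+1$.
3. Return $z-u\Gamma_+$.

## 3. Application

Consider the three lines $z_1=0$, $z_2=0$, and $z_1+z_2=0$ in the plane. Let the vector field equal $(2,2)$ on the wedge $z_1>0>z_1+z_2$ and $(1,1)$ elsewhere. The trajectory arriving with $v=(p,q)$ misses the wedge if $p\le q$. Otherwise it crosses the wedge in time $(p-q)/4$, whereas velocity $(1,1)$ would take $(p-q)/2$. Hence
$$B(p,q)=(p,q)+\tfrac14\max\{p-q,0\}\,(1,1).$$
This map is continuous and piecewise-linear, but not linear. The three normals are linearly dependent, which the proof below allows.

## 4. Background

This section defines the objects that appear in the theorem. Vector inequalities and the function $\operatorname{sign}$ are read componentwise, with $\operatorname{sign}0=+1$. The subscripts $\pm$ abbreviate the sign vectors $\pm(1,\dots,1)$.

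A map $g$ has *B-derivative* $Dg(x;\cdot)$ at $x$ if, for every $w$,
$$\frac{g(x+\alpha w')-g(x)}{\alpha}\to Dg(x;w)\qquad\text{as }\alpha\downarrow0,\ w'\to w.$$
For locally Lipschitz maps, including piecewise-$C^r$ maps, this is the directional derivative used in [3].

### 4.1. Event-selected vector fields

**Definition 4.1** ([2]). Let $r\ge1$, and let $U\subset\mathbb R^d$ be an open neighborhood of $\rho$. A vector field $F$ on $\mathbb R^d$ is *$EC^r$ with respect to $h\in C^r(U,\mathbb R^n)$ at $\rho$* if:

1. for some $f>0$, we have $Dh_j\cdot F\ge f$ on $U$ for all $j$;
2. for each $b\in\{-1,+1\}^n$, some $C^r$ vector field $F_b$ on $U$ agrees with $F$ on the interior of
$$D_b=\{z\in U: b_j(h_j(z)-h_j(\rho))\ge0\text{ for all }j\}.$$

A *trajectory* is an absolutely continuous curve satisfying the differential equation almost everywhere. Throughout, a reference trajectory passes through $\rho$. We translate so that $\rho=0$ and $h(0)=0$, and set
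$$\eta=Dh(0),\qquad \eta_j=Dh_j(0),\qquad \Gamma_b=F_b(0).$$

If $0$ lies in the closure of $\operatorname{Int}D_b$, then $\eta_j\Gamma_b\ge f$ by continuity. This applies to every $b$ when $\operatorname{rank}\eta=n$. It always applies to $b=\pm$, since the reference trajectory passes from $\{h<0\}$ to $\{h>0\}$ at $0$. For any remaining $b$, the extension $F_b$ is arbitrary near $0$, and we take $F_b=F_-$. After shrinking $U$ and $f$, there is thus a constant $L$ such that
$$Dh_j\cdot F_b\ge f\quad\text{and}\quad\|F_b\|\le L\qquad\text{on }U,\text{ for all }j,b.\tag{4.1}$$

Each $h_j$ increases at rate at least $f$ along trajectories in $U$. Just after passing a point $z$, a trajectory therefore lies in $\operatorname{Int}D_b$ with $b=\operatorname{sign}h(z)$, and must follow $F_b$. Conversely, the $F_b$-trajectory from $z$ does enter this region, by (4.1). So **forward trajectories exist and are unique** while they remain in $U$, and they consist of at most $n+1$ smooth arcs. We write $\phi$ for the flow of $F$.

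### 4.2. The sampled system

The *sampled* vector field $\widetilde F(z)=\Gamma_{\operatorname{sign}(\eta z)}$ is event-selected on all of $\mathbb R^d$ with respect to $z\mapsto\eta z$. Its forward trajectories are therefore uniquely determined polygons. Let $\widetilde\phi_1$ be its time-$1$ map, and put $\rho^\pm=\pm\frac12\Gamma_\pm$.

For $v\in\mathbb R^d$, let $y_v:\mathbb R\to\mathbb R^d$ be the sampled trajectory that equals $v+u\Gamma_-$ for all sufficiently negative $u$. Each $\eta_jy_v$ increases at rate at least $f$, so it has exactly one zero, the *impact time* $\tau_j(v)$. Thus
$$y_v(u)=\begin{cases}v+u\Gamma_-,&u\le\min_j\tau_j(v),\\ B(v)+u\Gamma_+,&u\ge\max_j\tau_j(v),\end{cases}\tag{4.2}$$
and we take this as the definition of $B(v)$. Lemma 5.2 will show that it agrees with the definition $B=D\widetilde\phi_1(\rho^-;\cdot)$ of [3].

For $\alpha>0$, uniqueness gives $y_{\alpha v}(u)=\alpha y_v(u/\alpha)$, so
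$$\tau_j(\alpha v)=\alpha\tau_j(v),\qquad B(\alpha v)=\alpha B(v).\tag{4.3}$$
In particular, $\tau_j(0)=0$ and $B(0)=0$.

### 4.3. Cones and saltation matrices

For each $b$, define $a_b\in\mathbb R^n$ by
$$[a_b]_j=\begin{cases}-\eta_j\Gamma_b,&b_j=-1,\\0,&b_j=+1.\end{cases}$$
Given a permutation $\sigma\in S_n$ and $0\le k\le n$, let $b^k$ be the sign vector that is $+1$ exactly in positions $\sigma(1),\dots,\sigma(k)$. We abbreviate the subscript $b^k$ to $k$, so that $\Gamma_0=\Gamma_-$ and $\Gamma_n=\Gamma_+$. Set
$$\Sigma_\sigma=\{z:\eta z\in\operatorname{conv}\{a_0,\dots,a_n\}\},\qquad \Sigma'_\sigma=\operatorname{cone}(\Sigma_\sigma-\rho^-),$$
$$M_\sigma=Q_n\cdots Q_1,\qquad Q_k=I+\frac{(\Gamma_k-\Gamma_{k-1})\,\eta_{\sigma(k)}}{\eta_{\sigma(k)}\Gamma_{k-1}}.$$

These are the objects of [3]. That paper assumes $\operatorname{rank}\eta=n$, and its vertex $\zeta_b$ is the solution of $\eta\zeta_b=a_b$ orthogonal to $\ker\eta$. In that case $\Sigma_\sigma=\operatorname{conv}\{\zeta_0,\dots,\zeta_n\}+\ker\eta$, as in [3, Sec. 5.1]. The matrix $M_\sigma$ is the saltation product of [3, Sec. 6.1].[^1]

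### 4.4. Derivatives along the smooth arcs

Suppose $0<s<t$, $\phi(s,x)=\rho$, and $F$ is $C^r$ near every point of $\phi([0,t]\setminus\{s\},x)$. Let $A^-$ and $A^+$ be the transition matrices of the variational equation
$$\dot X(u)=DF(\phi(u,x))\,X(u)$$
over $[0,s]$ and $[s,t]$, respectively. At $u=s$ the coefficient has the one-sided limits $DF_-(\rho)$ and $DF_+(\rho)$, so both matrices exist and are invertible. In [3] they are denoted $D_x\phi(s,x)$ and $D_x\phi(t-s,\rho)$.

## 5. Representation

We first characterize $\Sigma_\sigma$ by impact times (Section 5.1), then read off the linear pieces of $B$ (Section 5.2), and finally pass from the sampled system to $F$ (Section 5.3).

### 5.1. Triangulation

This subsection shows that barycentric coordinates in $\Sigma_\sigma$ are durations.

**Lemma 5.1.** *Fix $\sigma\in S_n$ and $v\in\mathbb R^d$. Let $\lambda_0,\dots,\lambda_n\ge0$ sum to $1$, and put $\theta_i=-\frac12+\sum_{k<i}\lambda_k$. Then*
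$$\eta(\rho^-+v)=\sum_{k=0}^n\lambda_ka_k\quad\iff\quad\tau_{\sigma(i)}(v)=\theta_i\ \text{ for }i=1,\dots,n.$$
*Consequently, $\rho^-+v\in\Sigma_\sigma$ if and only if $-\frac12\le\tau_{\sigma(1)}(v)\le\dots\le\tau_{\sigma(n)}(v)\le\frac12$.*

*Proof.* Let $y$ be the polygon that equals $v+u\Gamma_0$ for $u\le\theta_1$ and changes velocity from $\Gamma_{i-1}$ to $\Gamma_i$ at time $\theta_i$. Legs of zero duration are allowed. Note that $y(-\frac12)=\rho^-+v$.

For $j=\sigma(i)$, the entry $[a_k]_j$ is $-\eta_j\Gamma_k$ if $k<i$ and $0$ otherwise. Hence
$$\eta_jy(\theta_i)=\eta_j(\rho^-+v)+\sum_{k<i}\lambda_k\,\eta_j\Gamma_k=\Big[\eta(\rho^-+v)-\sum_{k=0}^n\lambda_ka_k\Big]_j.\tag{5.1}$$

If $\tau_{\sigma(i)}(v)=\theta_i$ for all $i$, then $y=y_v$, and the left side of (5.1) vanishes for all $i$. Conversely, suppose the right side vanishes for all $j$. Then each strictly increasing function $\eta_{\sigma(i)}y$ changes sign at $\theta_i$, so $\operatorname{sign}(\eta y)=b^k$ inside the leg with velocity $\Gamma_k$. Thus $y$ is a sampled trajectory, $y=y_v$, and $\tau_{\sigma(i)}(v)=\theta_i$.

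The last assertion follows because $(\theta_1,\dots,\theta_n)$ ranges over all nondecreasing sequences in $[-\frac12,\frac12]$ as $\lambda$ varies. ∎

### 5.2. B-derivative of the sampled flow

We next identify the cones and the linear map that $B$ induces on each.

**Lemma 5.2.** *The following hold.*

1. *$\Sigma'_\sigma=\{v:\tau_{\sigma(1)}(v)\le\dots\le\tau_{\sigma(n)}(v)\}$. These sets are polyhedral cones and cover $\mathbb R^d$.*
2. *$B(v)=M_\sigma v$ for $v\in\Sigma'_\sigma$. In particular, $B$ is continuous and piecewise-linear.*
3. *$B=D\widetilde\phi_1(\rho^-;\cdot)$.*

*Proof.* (1) By Lemma 5.1 and (4.3), the impact times of $v$ are so ordered exactly when $\alpha v\in\Sigma_\sigma-\rho^-$ for some $\alpha>0$. The set $\Sigma_\sigma-\rho^-$ is a polyhedron containing $0$. Such $v$ therefore form its cone span, which is cut out by those of its inequalities that are tight at $0$. The cones cover $\mathbb R^d$ because any list of impact times can be sorted.

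(2) Let $v\in\Sigma'_\sigma$ and $\theta_k=\tau_{\sigma(k)}(v)$. Write the $k$-th leg of $y_v$, possibly of zero duration, as $u\mapsto v_k+u\Gamma_k$. Then $v_0=v$ and $v_n=B(v)$. Consecutive legs meet on a plane:
$$v_{k-1}+\theta_k\Gamma_{k-1}=v_k+\theta_k\Gamma_k\in\ker\eta_{\sigma(k)}.$$
Hence $\theta_k=-\eta_{\sigma(k)}v_{k-1}/(\eta_{\sigma(k)}\Gamma_{k-1})$ and $v_k=Q_kv_{k-1}$, so $B(v)=M_\sigma v$. A map that is linear on each of finitely many closed cones covering $\mathbb R^d$ is continuous.

(3) The formulas just obtained show that the impact times are linear in $v$ on each cone. They therefore lie in $[-\frac12,\frac12]$ for all small $v$. Evaluating (4.2) at $u=\pm\frac12$ then gives $\widetilde\phi_1(\rho^-+v)=\rho^++B(v)$. The claim follows since $B$ is continuous and positively homogeneous. ∎

### 5.3. B-derivative of the original flow

It remains to show that $B$ governs perturbations of the original system.

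**Theorem 5.3** (cf. [3, Thm. 5.3]). *Let $F$ be $EC^r$ with respect to $h$ at $\rho$, with $r\ge1$, and let $\phi$ be its flow. Suppose $0<s<t$, $\phi(s,x)=\rho$, and $F$ is $C^r$ near every point of $\phi([0,t]\setminus\{s\},x)$. Then $\phi(t,\cdot)$ is B-differentiable at $x$, and*
$$D_x\phi(t,x;\delta x)=A^+B(A^-\delta x)\qquad\text{for all }\delta x\in\mathbb R^d,\tag{5.2a}$$
$$D_x\phi(t,x;\delta x)=A^+M_\sigma A^-\delta x\qquad\text{for all }\sigma\in S_n,\ \delta x\in W_\sigma,\tag{5.2b}$$
*where $A^\pm$ are the matrices of Section 4.4, $B$ is the continuous piecewise-linear map of Lemma 5.2, and $W_\sigma=(A^-)^{-1}\Sigma'_\sigma$.*

*Proof.* By Lemma 5.2(2), it suffices to prove (5.2a).

For small $\varepsilon>0$, the flow maps over $[0,s-\varepsilon]$ and $[s+\varepsilon,t]$ are $C^1$ near the reference trajectory, and they contribute the same Jacobians to both sides of (5.2a). We may therefore assume $\phi([0,t],x)\subset U$. With $\phi_\pm$ denoting the $C^1$ flows of $F_\pm$ on $U$, we then have
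$$\phi_-(s,x)=0,\quad A^-=D_x\phi_-(s,x),\qquad \phi_+(t-s,0)=\phi(t,x),\quad A^+=D_x\phi_+(t-s,0).$$

Put $v=A^-\delta x$ and fix $T>\max_j|\tau_j(v)|$, so that $\eta y_v(-T)<0<\eta y_v(T)$. Take any sequence $\alpha\downarrow0$ and points $x_\alpha=x+\alpha\,\delta x+o(\alpha)$. We study the magnified trajectories
$$\gamma_\alpha(u)=\frac1\alpha\,\phi(s+\alpha u,x_\alpha),\qquad |u|\le T.$$

*Before the events.* Since $\phi_-$ is $C^1$,
$$\phi_-(s-\alpha T,x_\alpha)=\alpha(v-T\Gamma_-)+o(\alpha)=\alpha y_v(-T)+o(\alpha).$$
So $h<0$ at this point for small $\alpha$. Because $h$ increases along $\phi_-$, the whole arc from $x_\alpha$ to this point lies in $\{h<0\}$, and is a trajectory of $F$. Hence $\gamma_\alpha(-T)\to y_v(-T)$.

*Through the events.* By (4.1), the trajectory stays within $O(\alpha)$ of $0$, and hence in $U$, for the next $2\alpha T$ units of time. The curves $\gamma_\alpha$ are thus well defined, uniformly bounded, and $L$-Lipschitz. Let $\gamma$ be the uniform limit of any convergent subsequence.

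Along that subsequence, the functions $u\mapsto h_j(\alpha\gamma_\alpha(u))/\alpha$ converge uniformly to $\eta_j\gamma$. They increase at rate at least $f$, so $\eta_j\gamma$ has at most one zero. On a compact interval avoiding these finitely many zeros, $b=\operatorname{sign}(\eta\gamma)$ is constant, and $\alpha\gamma_\alpha$ lies in $\operatorname{Int}D_b$ for small $\alpha$. On that interval,
$$\dot\gamma_\alpha=F_b(\alpha\gamma_\alpha)\to\Gamma_b\quad\text{uniformly}.$$
So the Lipschitz curve $\gamma$ is a sampled trajectory. It starts at $y_v(-T)$, and hence equals $y_v$ by uniqueness. By the Arzelà–Ascoli theorem, the whole sequence converges to $y_v$. In particular,
$$\gamma_\alpha(T)\to y_v(T)=B(v)+T\Gamma_+.$$

*After the events.* For small $\alpha$ we have $h(\alpha\gamma_\alpha(T))>0$. Since $h$ increases along $\phi_+$, the trajectory follows $\phi_+$ from then on. Therefore
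$$\begin{aligned}\phi(t,x_\alpha)&=\phi_+\big(t-s,\ \phi_+(-\alpha T,\alpha\gamma_\alpha(T))\big)\\&=\phi_+\big(t-s,\ \alpha B(v)+o(\alpha)\big)\\&=\phi(t,x)+\alpha A^+B(v)+o(\alpha),\end{aligned}$$
which is (5.2a). ∎

**Remark 5.4.** When $\operatorname{rank}\eta=n$, the triangulation of [3] also follows from Lemma 5.1. Write a point of $\Sigma_\sigma$ as $z=\sum_k\lambda_k\zeta_k+\xi$, with convex weights $\lambda_k$ and $\xi\in\ker\eta$. During its first unit of time, the sampled trajectory from $z$ spends time $\lambda_k$ with sign vector $b^k$. This gives the interpolation formula of [3, Lem. 5.1],
$$\widetilde\phi_1(z)=\sum_{k=0}^n\lambda_k(\zeta_k+\Gamma_k)+\xi .$$
It also shows that the weight on each $\zeta_b$ depends only on $z$, and not on $\sigma$ or the chosen representation. Hence $\zeta_0,\dots,\zeta_n$ are affinely independent, each $\Sigma_\sigma$ has dimension $d$, and any two of these polyhedra meet in the face determined by their shared vertices. Taking cones at the common point $\rho^-$ shows that $\{\Sigma'_\sigma\}$, and therefore $\{W_\sigma\}$, is a conical subdivision of $\mathbb R^d$.

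## 6. Computation

The algorithm of Section 2 traces the polygon $y_v$. Its first pass moves along the line $v+u\Gamma_-$, forward or backward, to the earliest impact. Each later pass follows the current leg to the next impact, taking a step of length zero in case of a tie. After $n$ passes, $u=\max_j\tau_j(v)$ and $z=y_v(u)$, so the returned value is $B(v)$ by (4.2). This holds however ties are broken and whatever the rank of $\eta$. As in [3], the cost is $O(n^2d)$ arithmetic operations, given access to the $n+1$ vectors $\Gamma_b$ encountered.

## 7. Conclusion

Along a trajectory of an $EC^r$ vector field that meets one point of discontinuity, the representation theorem of [3] follows from the identity (5.1) and the convergence of magnified trajectories. The argument establishes the B-derivative and its formula together. It does not use, and does not reprove, the piecewise-$C^r$ regularity of the flow established in [2].

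[^1]: In [3, Sec. 4.6] the same matrix is first written as $[\Gamma_+\ \ I]\,\Xi_\sigma\,[0\ \ I]^\top$. Here $\Xi_\sigma=\Xi_n\cdots\Xi_1$ is the product from [2], with factors $\Xi_k=I_{d+1}+(\eta_{\sigma(k)}\Gamma_{k-1})^{-1}\begin{bmatrix}1\\-\Gamma_{k-1}\end{bmatrix}[0\ \ \eta_{\sigma(k)}]$. The two expressions agree because $[\Gamma_k\ \ I]\,\Xi_k=[\Gamma_k\ \ Q_k]=Q_k\,[\Gamma_{k-1}\ \ I]$.
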